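# A SHORT PROOF OF THE CONVEXITY THEOREM FOR PROGRAMMING UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig's theorem states that the last stage of a program with linear restrictions, random right-hand sides and a convex cost can be eliminated, leaving an equivalent convex problem. We give a short, complete proof that uses no theorem on measurable selections or projections. In their place is one observation from linear algebra: a fixed sequence of affine decision rules suffices to minimize every convex cost.

Each stage is assumed always to be feasible, and the cost to be measurable and less than $+\infty$. No boundedness or continuity is required. With more than two stages, total expected costs are compared when they are not of the form $\infty-\infty$, and the elimination may be repeated as long as the reduced cost stays below $+\infty$.

---

G. B. Dantzig [3] showed in 1955 that the first decision in a two-stage program can be found by minimizing a convex function, and that an $m$-stage program reduces in the same way to one with $m-1$ stages. The theorem makes two assertions. One is that the expected value of the least final cost is convex. The other is that this expected value is well defined and can be approached by an actual decision rule, so that the reduced problem is equivalent to the original. Dantzig proves the first for bounded costs and takes the second as evident.

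The convexity inequality now has a familiar proof of a few lines; see Lan and Shapiro [7, Remark 2.1]. We claim no improvement in that inequality. The work in a complete proof lies in the second assertion, because an infimum over uncountably many decisions need not be measurable, and decisions chosen separately for each outcome need not form a measurable rule.

The usual remedy is the interchange theorem of Rockafellar and Wets [11, Theorem 14.60], applied as in Pennanen and Perkkiö [8, Theorem 17]. It rests on the theory of normal integrands and measurable selections, and it asks for lower semicontinuity, which Example 2 shows may be lost after one elimination. Bertsekas and Shreve [1] avoid continuity by means of analytic sets. Dommel and Pichler [5] use essential infima, together with Kolmogorov's continuity theorem for Hölder continuous costs.

These theories allow much more general restrictions than Dantzig's. Our simplification is that for his model they can be replaced by the lemma of Example 3. Beyond it we use only elementary properties of the integral, monotone convergence and Fubini's theorem.\*

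> \* The idea of testing an infimum on countably many measurable functions is due to Castaing [2] and Rockafellar [9]; Dentcheva [4] constructs such families from Steiner points. For linear costs it is classical that the finitely many basic solutions suffice to find a finite minimum; see Kall [6]. Our lemma extends this last device to convex costs by an explicit formula. We do not know an earlier statement of it.

**Example 1: Covering a Shortage.** A supply $u$, depending linearly on the first-stage activities, is provided before a demand $d$ is known. The amount $v$ then bought and the amount $s$ left over satisfy

$$(1)\qquad v-s=d-u,\qquad v,s\ge 0.$$

For a convex cost it is natural to search over the rational pairs $(v,s)$, but there are none when $d-u$ is irrational. The trial points must therefore move with the right-hand side. They are listed at the end of the paper.

**Example 2: A Continuous Cost with a Discontinuous Reduction.** In the second stage a quantity $d\ge0$ is observed, and $x,s\geq 0$ are chosen with $x+s=d$. In the third stage any $y\ge0$ is chosen. The cost is $\exp(-\sqrt{xy})$, a bounded, continuous, convex function taken from [10, §9]. Eliminating $y$ leaves

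$$(2)\qquad \phi_2(x)=1\ \text{ if } x=0,\qquad \phi_2(x)=0\ \text{ if } x>0,$$

which is convex but not lower semicontinuous. A proof intended for repeated use must admit such costs.

**Example 3: A Single Stage with Convex Cost.**

Let $A$ be a matrix with $n$ columns, and put $P(r)=\{y\ge0: Ay=r\}$. We call $f$ convex if $f(\lambda y'+\mu y'')\le\lambda f(y')+\mu f(y'')$ whenever $\lambda,\mu>0$ and $\lambda+\mu=1$. A sum containing $+\infty$ is read as $+\infty$, as is the infimum of an empty set.

**Lemma:** *There is a sequence of affine maps $L_1,L_2,\dots$, depending only on $A$, such that for every $r$ and every convex $f:P(r)\to[-\infty,+\infty)$,*

$$(3)\qquad \inf_{y\in P(r)} f(y)=\inf\{f(L_k(r)) : L_k(r)\in P(r)\}.$$

**Proof:** For $J\subseteq\{1,\dots,n\}$, let $V_J$ be the space of vectors vanishing outside $J$. Choose a linear map $G_J$, with values in $V_J$, such that $AG_Jw=w$ for all $w\in AV_J$. (Choose preimages for a basis of $AV_J$ and extend linearly.) The sequence consists of the maps

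$$(4)\qquad L(r)=q+G_J(r-Aq),$$

one for each $J$ and each rational vector $q\in V_J$.

Given $y\in P(r)$, we must show that the right side of (3) is at most $f(y)$. Take $J=\{j:y_j>0\}$ and $M=\{z\in V_J:Az=r\}$. Since $r-Aq=A(y-q)\in AV_J$, the point $L(r)=q+G_JA(y-q)$ lies in $M$, and it tends to $y$ as $q\to y$.

The components of $y$ in $J$ are positive, so $P(r)$ contains a cube $K\subseteq M$, centered at $y$ and of the same dimension as $M$. Let $N$ be a real number exceeding the values of $f$ at its vertices. By convexity $f\le N$ on $K$, and so for $0<t<1$

$$(5)\qquad f\le(1-t)f(y)+tN\quad\text{on }(1-t)y+tK.$$

This smaller cube is a neighborhood of $y$ in $M$ and lies in $P(r)$. It therefore contains one of the points $L(r)$. Let $t\to0$.\* ∎

> \* Inequality (5) is the customary argument for the continuity of a convex function; compare [10, §10]. If $M$ is a single point, $K=\{y\}$.

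**Example 4: Two Stages with Linear Restrictions and Convex Cost.**

The model is

$$(6)\qquad \begin{aligned} b_1&=A_{11}X_1, & X_1&\ge0,\\ b_2&=A_{21}X_1+A_{22}X_2, & X_2&\ge0,\\ C&=\phi(X_1,X_2\mid E).\end{aligned}$$

The matrices and $b_1$ are given, and $b_2$ is a measurable function of a point $E$ drawn from an arbitrary probability space. Let $\Omega_1$ be the set of $X_1$ satisfying the first line, and $\Omega_2(X_1\mid E)$ the set of $X_2$ satisfying the second. We assume:

(a) $\Omega_2(X_1\mid E)$ is nonempty for every $X_1\in\Omega_1$ and every $E$.

(b) On the feasible triples $(X_1,X_2,E)$, the cost $\phi$ is jointly measurable, takes values in $[-\infty,+\infty)$, and is convex in $(X_1,X_2)$ for each $E$.

For a given $X_1$, a *rule* is a measurable choice of $X_2\in\Omega_2(X_1\mid E)$ as a function of $E$.

As usual, $\operatorname{Exp}Z$ is taken to be $+\infty$ when the positive part of $Z$ is not integrable. For measurable $Z$ with values in $[-\infty,+\infty)$ we then have

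$$(7)\qquad \operatorname{Exp}Z=\inf\{\operatorname{Exp}h : h \text{ real, integrable, and } h>Z \text{ everywhere}\}.$$

Indeed, if the positive part is not integrable there is no such $h$. Otherwise apply monotone convergence to $h=\max(Z,-n)+1/n$.

**Theorem:** *Under (a) and (b), the function*

$$(8)\qquad g(X_1\mid E)=\inf_{X_2\in\Omega_2(X_1\mid E)}\phi(X_1,X_2\mid E)$$

*is measurable, and $\phi_0(X_1)=\operatorname{Exp}\,g(X_1\mid E)$ is a convex function from $\Omega_1$ to $[-\infty,+\infty]$. For each $X_1\in\Omega_1$,*

$$(9)\qquad \inf_{\text{rules}}\operatorname{Exp}C=\phi_0(X_1).$$

*Thus the infimum of the expected cost in (6) is $\inf_{\Omega_1}\phi_0$, and the best first-stage decisions are the minimizers of $\phi_0$.*

**Proof:** Apply the lemma with $A=A_{22}$, and put $Y_k=L_k(b_2-A_{21}X_1)$. Let $g_k=\phi(X_1,Y_k\mid E)$ where $Y_k\in\Omega_2(X_1\mid E)$, and $g_k=+\infty$ elsewhere. Each $g_k$ is measurable in $(X_1,E)$, and by (3)

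$$(10)\qquad g=\inf_k g_k.$$

Hence $g$ is measurable. By (a) and (b), $g<+\infty$.

Fix $X_1$. Every rule has $C\ge g$, so $\operatorname{Exp}C\ge\phi_0(X_1)$. Conversely, given a real integrable $h>g$, take $X_2=Y_k$, where $k$ is the first index with $g_k<h$. This index exists by (10), and it is measurable because the sets $\{g_k<h\}$ are. We obtain a rule with $C<h$, and (9) follows from (7).

For convexity,\* let $X_1=\lambda X_1'+\mu X_1''$, and let $h'>g(X_1'\mid\cdot)$ and $h''>g(X_1''\mid\cdot)$ be real and integrable. For each $E$ there are completions $X_2'$ of $X_1'$ and $X_2''$ of $X_1''$ costing less than $h'$ and $h''$. The restrictions are linear, so $\lambda X_2'+\mu X_2''$ completes $X_1$, and

$$(11)\qquad g(X_1\mid E)\le\phi(X_1,\lambda X_2'+\mu X_2''\mid E)<\lambda h'+\mu h''.$$

Take expectations, and then the infimum over $h'$ and $h''$. By (7), $\phi_0(X_1)\le\lambda\phi_0(X_1')+\mu\phi_0(X_1'')$. ∎

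> \* Averaging two completions is the argument of [3], credited there to I. Glicksberg. Writing it with the upper bounds $h',h''$ includes the unbounded case omitted in [3]. Choosing the first successful index, as in the preceding paragraph, is also a standard device.

**Example 5: Any Number of Stages.**

The model is now

$$(12)\qquad \begin{aligned} b_i&=A_{i1}X_1+\dots+A_{ii}X_i,\qquad X_i\ge0\qquad(i=1,\dots,m),\\ C&=\phi(X_1,\dots,X_m\mid E_2,\dots,E_m).\end{aligned}$$

Here $b_1$ is given and $b_i$ is a measurable function of $E_2,\dots,E_i$. The distribution of $E_i$ is known and may depend measurably on the earlier outcomes. A *policy* chooses each $X_i$, subject to (12), as a measurable function of $E_2,\dots,E_i$. We assume:

(a′) Every stage has a solution, for all outcomes and all feasible earlier decisions.

(b′) On the feasible set, $\phi$ is jointly measurable, takes values in $[-\infty,+\infty)$, and is convex in $(X_1,\dots,X_m)$.

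Write $X=(X_1,\dots,X_{m-1})$ and $e=(E_2,\dots,E_{m-1})$. Let $\Omega_m$ be the set of solutions of the last stage, and put

$$(13)\qquad g(X\mid e,E_m)=\inf_{X_m\in\Omega_m}\phi,\qquad \phi_{m-1}(X\mid e)=\operatorname{Exp}\,[\,g(X\mid e,E_m)\mid e\,].$$

**Theorem:** *Under (a′) and (b′), the function $\phi_{m-1}$, with values in $[-\infty,+\infty]$, is measurable and is convex in $X$. At every feasible state $(X,e)$ it is the infimum, over last-stage rules, of the conditional expected cost.*

*Moreover, for every policy $X(e)$ for the first $m-1$ stages along which $\operatorname{Exp}g$ is not of the form $\infty-\infty$,*

$$(14)\qquad \inf_{\text{last-stage rules}}\operatorname{Exp}C=\operatorname{Exp}\,\phi_{m-1}(X(e)\mid e).$$

*In this sense (12) is equivalent to the $(m-1)$-stage problem with cost $\phi_{m-1}$.*\*

**Proof:** Formula (10), with $Y_k=L_k(b_m-\sum_{j<m}A_{mj}X_j)$ and the maps $L_k$ belonging to $A_{mm}$, shows that $g$ is measurable in $(X,e,E_m)$. Integrating its positive and negative parts over $E_m$ shows that $\phi_{m-1}$ is measurable.

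Fix $e$, and regard the first $m-1$ stages as a single first stage. The two-stage theorem gives the convexity of $\phi_{m-1}$ and its meaning at each state.

Next fix a policy $X(e)$. What remains is a two-stage problem with an empty first stage, chance point $(e,E_m)$, right-hand side $b_m-\sum_{j<m}A_{mj}X_j(e)$, and cost $\phi(X(e),X_m\mid e,E_m)$. By (9), the left side of (14) equals $\operatorname{Exp}g$. By Fubini's theorem, so does the right side. ∎

> \* The proviso in (14) expresses the tacit assumption of [3] that expected costs exist. It holds, for instance, if $\phi$ is bounded on either side, and it cannot simply be dropped. Let $x\in[0,1]$ be chosen in the first stage, let $E_2\ge0$ have infinite mean, let $E_3$ be an independent fair sign, and put $C=x(E_2E_3-1)$. Then $\phi_2=-x$, while for $x>0$ both the positive and the negative part of $C$ have infinite mean.

If $\phi_{m-1}<+\infty$ on the feasible set, the reduced problem again satisfies (a′) and (b′), and the theorem applies to it in turn. In particular, a cost that is bounded above can be reduced all the way to the first stage. We make no claim about a further reduction of a cost that takes the value $+\infty$.

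**Solution for Example 1: Covering a Shortage.**

Here $A=(1,-1)$ and $r=d-u$. Take $G_Jw=(w,0)$ when $1\in J$, and $G_{\{2\}}w=(0,-w)$. The rules (4) for $(v,s)$ are then

$$(15)\qquad (0,0),\qquad (0,-r),\qquad (r+q,\,q)\quad(q\text{ rational}).$$

By the lemma, the feasible members of this one list yield the infimum of every convex cost. For the cost $\alpha v$ with $\alpha\geq0$, the infimum is $\alpha\max(d-u,0)$. The two-stage theorem says that its expected value is convex in $u$, which is the result of H. Scarf reported in [3].

**Solution for Example 2: A Continuous Cost with a Discontinuous Reduction.**

The cost is bounded, so both eliminations are valid. The first gives (2). In the second, the affine rule $(x,s)=(d,0)$ attains the least cost, which is $1$ if $d=0$ and $0$ otherwise. The infimum of the expected cost is therefore $\operatorname{Prob}(d=0)$. Had we replaced (2) by its lower semicontinuous hull on $x\ge0$, we would have obtained $0$, which is wrong whenever $d$ vanishes with positive probability.
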